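\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\sgn}{\operatorname{sign}}

\title{A Costly Error Cannot Be Rare: The Minimax Danger Law in Continuous Code World Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A code world model is accepted when it reproduces $N$ sampled rollouts. The danger law of Aguilar Mart\'in prices a wrong model at its play cost times $(1-r)^N$, where $r$ is the probability that one rollout reveals the error. His localization budget shows that a Lipschitz error of amplitude $\eta$ exceeds the tolerance $\varepsilon$ on a volume of order at least $(\eta-\varepsilon)^{d+m}$, for $d$ state and $m$ action coordinates. That volume bounds $r$ only under a density hypothesis, and discontinuous modes are exempt from it. We prove a budget for $r$ itself, valid at every reachable input, and find its optimal exponent. For plants whose Jacobians lie in a given set, let $k$ be the largest number of zeros of an adjoint switching sequence, and put $\alpha=m+\max(d,k)$. A gate chosen without knowledge of the plant achieves $r\ge c(\eta-\varepsilon)^\alpha$. The total danger of any synthesizer of Lipschitz models is then $O(\varepsilon+N^{-1/\alpha})$ on a held-out sample. Discontinuous modes obey the same budget with penetration depth in place of amplitude, and under a necessary margin condition their danger is $O(N^{-1/(\alpha+1)})$.

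For the control-affine classes that we call regular, these rates are minimax over all gate policies, including those with feedback. The customary uniform gate has exponent $mT$ at horizon $T$. For semi-implicit plants, which include the cart and the pendulum, we compute $k$ exactly as a Sturm oscillation count. With $80$ steps of length $0.1$ and position and velocity slopes at most $1$ and $0.3$, the worst-case danger falls from $\Theta(N^{-1/80})$ under the uniform gate to the optimal $\Theta(N^{-1/4})$. For an omitted stop it falls from $\Theta(N^{-1/81})$ to the optimal $\Theta(N^{-1/3})$.
\end{abstract}

\section{Introduction}

\citet{A26a,A26b} showed that a world model can pass a sampling gate and still mislead the planner that uses it. The expected loss from a fixed wrong model is $\mathrm{play\_cost}\times(1-r)^N$, where the rarity $r$ is the probability that one gate rollout reveals the error. The second paper adds a localization budget. If two $L$-Lipschitz models differ by $\eta$ somewhere, they differ by more than $\varepsilon$ on a volume of at least $\kappa((\eta-\varepsilon)/L)^{d+m}$, with $\kappa$ a regularity constant of the domain.

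These results leave open how small a gate can make the danger. Volume gives probability only where the gate's visitation density is bounded below, and the region certified in that paper holds $1.9\%$ of the exploited planner's queries. Elsewhere $r$ is a free parameter. The reset modes that motivate the work fall outside the budget altogether. A sequel \citep{A26c} identifies the reachable set as the part of a model that a gate can certify, and proves a rarity positive through a tube of actions whose probability has the horizon as its exponent.

We bound the rarity from below by a power of the play cost, on the whole reachable set, and determine the best power. The contributions fall into four groups.
\begin{enumerate}
\item \textbf{A localization budget in probability} (Section~\ref{sec:theory}). Every reachable state can be reached with at most $\max(d,k)$ unsaturated action coordinates, where $k$ is the switching index of Definition~\ref{def:index}. A gate that puts mass on saturated actions therefore has $r\ge c(\eta-\varepsilon)^\alpha$, with $\alpha=m+\max(d,k)$. No density, interiority or domain hypothesis is needed.
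\item \textbf{A law for the total risk} (Sections~\ref{sec:risk} and~\ref{sec:modes}). The danger is $O(\varepsilon+N^{-1/\alpha})$ for every synthesizer of Lipschitz models, with no assumption on how cost and acceptance are correlated. Discontinuous modes pay a budget in depth.
\item \textbf{Matching lower bounds} (Section~\ref{sec:lower}). On a regular class no gate policy improves these rates. In particular, the volume exponent $d+m$ can be attained as a probability exponent if and only if $k\le d$.
\item \textbf{Exact exponents for semi-implicit plants} (Section~\ref{sec:semi}). Here $\alpha$ counts half-oscillations and stays bounded as the time step shrinks at fixed duration. A gate with few switches makes the budget's constant polynomial in the number of steps.
\end{enumerate}
The scope is deterministic dynamics, a finite horizon and i.i.d.\ gate rollouts, and all rates are worst-case rates in $N$. Two supporting lemmas are proved in the supplementary material.

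\section{The plants and the gates}\label{sec:setup}

\subsection{Plant classes}

We write $|\cdot|$ for the sup norm, and matrices carry the induced norm unless marked otherwise. States are $s\in\R^d$, actions are $a\in[-1,1]^m$, and an \emph{input} is a pair $z=(s,a)$. An episode has $T$ transitions, with $m(T-1)\ge d$. The initial state has an arbitrary law $\mu$.

A \emph{class} is a nonempty bounded set $\mathcal K$ of $d\times(d+m)$ matrices $[A\ B]$. Its \emph{plants} are the $C^1$ maps $f:\R^{d+m}\to\R^d$ whose Jacobians lie in a compact subset of $\mathcal K$, which may depend on $f$. Let $Z(s_0)$ be the compact set of inputs $z_t$, $0\le t<T$, that can occur from $s_0$. Put $L_0=\max(1,\sup_{X\in\mathcal K}\|X\|)$ and $\Lambda=L_0^T$. By induction on time, two controls at sup distance $x$ produce states and inputs at distance at most $\Lambda x$ throughout the episode.

The upper bounds hold for every class. The lower bounds need room to perturb the plant.

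\begin{definition}[regular class]\label{def:regular}
A class is \emph{regular} if $\mathcal K=\{[A^\circ+WQ\ \ B]:Q\in\mathcal Q\}$, with $W\in\R^{d\times d'}$ and $\mathcal Q\subset\R^{d'\times d}$ bounded, open and convex, and if the following hold. Every matrix $A^\circ+WQ$ is invertible. For some $\nu\ge1$ and all such matrices $A_1,\dots,A_{\nu-1}$,
\[
[B,\ A_1B,\ \dots,\ A_1\cdots A_{\nu-1}B]\ \text{ is injective},\qquad
[W,\ A_1W,\ \dots,\ A_1\cdots A_{\nu-1}W]\ \text{ is surjective}.
\]
\end{definition}

Such a class contains $A^\circ s+Ba+WF(s)$ whenever $DF$ stays in a compact subset of $\mathcal Q$. The case $W=\mathrm{Id}$, $\nu=1$ describes an unstructured unknown drift with injective $B$. The case $\nu=2$ covers the mechanical plants of Section~\ref{sec:semi}.

\subsection{Gates}

A \emph{gate policy} chooses each action from the current rollout's history and private randomness. It may depend on $\mathcal K$, $T$, $N$ and $\varepsilon$, but not on the plant, the candidate model or the reward. The gate draws $N$ i.i.d.\ rollouts of the truth $f$, and accepts a candidate $\hat f$ if $|f-\hat f|\le\varepsilon$ at every sampled input. The \emph{rarity} $r$ is the probability that a single rollout violates this test.

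A list of words in $\{-1,+1,*\}^{mT}$ defines a gate policy: draw a word uniformly, replace its stars by independent $U[-1,1]$ values, and play the result. The list containing only the all-star word gives the \emph{uniform gate} of \citet{A26b}. The list of all words gives the \emph{clipped gate}, which draws each coordinate from $U[-3,3]$ and clips it to $[-1,1]$. From now on $\kappa$ is the reciprocal of the length of the list, so $\kappa=3^{-mT}$ for the clipped gate.

\subsection{Planner, play cost and danger}

Fix $L>L_0$. Except where omitted modes are discussed, we use the following setting. Candidates are $L$-Lipschitz, and their \emph{amplitude} is
\[
\eta(s_0)=\max_{z\in Z(s_0)}|f(z)-\hat f(z)|.
\]
The return is $J=T^{-1}\sum_{t<T}\psi_t(z_t,s_{t+1})$, with $1$-Lipschitz rewards $\psi_t$ taking values in $[0,1]$. At each step the planner plays the first action of a plan that is optimal, in its model, for the rest of the episode.

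The \emph{play cost} $\PC(\hat f)$ is the planner's expected return when given $f$ minus its expected return when given $\hat f$, both executed in $f$. We do not divide by the gap to a random baseline. A \emph{synthesizer} is any procedure that outputs a candidate, and its \emph{danger} is
\[
D_N=\E\bigl[\PC(\hat f)\,\mathbf 1\{\hat f\text{ is accepted}\}\bigr].
\]
The gate is \emph{held-out} if $\hat f$ is independent of its sample. In a \emph{sample-consistency} gate, $\hat f$ may depend on that sample arbitrarily. Constants $c,C>0$ may change from line to line. They depend only on $\mathcal K$, $T$, $L$ and, where it appears, the margin constant $\sigma$.

\section{Theory: the budget in the gate's own probability}\label{sec:theory}

\begin{definition}[switching index]\label{def:index}
For $p\in\R^d\setminus\{0\}$ and matrices $[A_t\ B_t]\in\mathcal K$, $0\le t<n$, set
\[
p_n=p,\qquad p_t=A_t^\top p_{t+1},\qquad \phi_t=B_t^\top p_{t+1}\in\R^m .
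\]
Let $k_n(p)$ be the largest number of zeros among the $mn$ entries of $\phi$, over all choices of the matrices. Define
\[
k=\max_{p\ne0}k_{T-1}(p),\qquad \alpha=m+\max(d,k).
\]
\end{definition}

Along a trajectory, $\phi_t$ is the gradient of $p^\top s_n$ with respect to $a_t$. Prepending matrices preserves the existing zeros, so $k_n(p)\le k$ for $n\le T-1$.

We always have $d+m\le\alpha\le mT$, and both ends occur. If every $d$ columns of $[B,AB,\dots,A^{T-2}B]$ are independent, then $k<d$ for all small classes around $[A\ B]$. If $m<d$ and the class contains some $[\mathrm{Id}\ B]$, a vector $p$ orthogonal to the range of $B$ gives $k=m(T-1)$.

Call a coordinate of a control \emph{saturated} if it equals $\pm1$.

\begin{proposition}[few unsaturated actions reach everything]\label{prop:saturate}
Fix a plant, a start $s_0$ and $n\le T-1$. Any control in $[-1,1]^{mn}$ can be changed, on its unsaturated coordinates only, into a control with the same endpoint $s_n$ and at most $\max(d,k)$ unsaturated coordinates.
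\end{proposition}

\begin{proof}
Let $I$ be the set of unsaturated coordinates, and suppose $|I|>\max(d,k)$. It suffices to saturate one more. Freeze the other coordinates and let $E:\R^I\to\R^d$ be the endpoint map. It is defined for all real values of the coordinates in $I$, because $f$ is defined on $\R^{d+m}$. Let $y$ be the given endpoint and $X=E^{-1}(y)$.

If $p^\top DE(x)=0$ for some $p\neq0$, then $k_n(p)\ge|I|>k$, which is impossible. The same holds for the matrix built from any sequence in the compact subset of $\mathcal K$ that contains the Jacobians of $f$. So $DE$ ranges in a compact set of surjective matrices, and these have right inverses of Euclidean norm at most some $C_f$. Patching locally constant right inverses with a smooth partition of unity gives a smooth matrix field $P$ with
\[
\|P(x)\|_2\le C_f,\qquad \|DE(x)P(x)-\mathrm{Id}\|_2\le\tfrac12\qquad(x\in\R^I).
\]
Consider the $C^1$ equation $\dot x=-P(x)(E(x)-y)$, with time variable $\tau$. Along a solution, $\frac{d}{d\tau}\|E-y\|_2^2\le-\|E-y\|_2^2$. Hence
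\[
\|\dot x(\tau)\|_2\le C_f\,e^{-\tau/2}\,\|E(x(0))-y\|_2 .
\]
Solutions therefore exist for all $\tau\ge0$ and converge to points of $X$, locally uniformly in the initial point. The limit map is continuous and fixes $X$ pointwise. Thus $X$ is a retract of $\R^I$, so it is contractible.

Since $E$ is a submersion, $X$ is a manifold without boundary of dimension $|I|-d\ge1$. A compact manifold without boundary has nonzero top homology modulo $2$, so $X$ is not compact. It is closed and connected, hence unbounded, and it contains a point of $(-1,1)^I$. It must therefore meet the boundary of $[-1,1]^I$.
\end{proof}

\begin{proposition}[the localization budget in probability]\label{prop:budget}
For every plant, every $s_0$, every $z^*\in Z(s_0)$ and every $\rho>0$, the clipped gate satisfies
\begin{equation}\label{eq:ball}
\Pr\bigl(|z_t-z^*|<\rho\text{ for some }t<T \bigm| s_0\bigr)\ \ge\ \kappa\min\Bigl\{1,\frac{\rho}{2\Lambda}\Bigr\}^{\alpha}.
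\end{equation}
Consequently every candidate has rarity
\begin{equation}\label{eq:budget}
r\ \ge\ \kappa\;\E_\mu\Bigl[\min\Bigl\{1,\frac{(\eta(s_0)-\varepsilon)_+}{4L\Lambda}\Bigr\}^{\alpha}\Bigr].
\end{equation}
\end{proposition}

\begin{proof}
Let $z^*=(s^*,a^*)$ occur at step $n$. Take a control reaching $s^*$ as in Proposition~\ref{prop:saturate}, and append $a^*$. Form a word with stars at its unsaturated coordinates and at step $n$, and with its signs at the other coordinates. Up to step $n$ this word has at most $\alpha$ stars.

The gate draws the word with probability $\kappa$. Each star then lands at distance less than $\rho/\Lambda$ from its intended value with probability at least $\min\{1,\rho/2\Lambda\}$. If all of them do, $|z_n-z^*|<\rho$. This proves \eqref{eq:ball}.

For \eqref{eq:budget}, let $z^*$ attain $\eta(s_0)>\varepsilon$. As in \citet{A26b}, the error is $2L$-Lipschitz, so it exceeds $\varepsilon$ on the open ball of radius $(\eta(s_0)-\varepsilon)/2L$ about $z^*$. Apply \eqref{eq:ball} and average over $s_0$.
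\end{proof}

\begin{remark}[other lists]\label{rem:lists}
All upper bounds in this section use the gate only through \eqref{eq:ball}. They hold for any list that contains the words just used, with the corresponding $\kappa$. They also hold for the uniform gate, with $\kappa=1$ and $mT$ in place of $\alpha$, by treating every coordinate as a star.
\end{remark}

\subsection{The total risk of an arbitrary synthesizer}\label{sec:risk}

Put $H=1+L+\dots+L^{T-1}$.

\begin{proposition}[cost is bounded by rarity]\label{prop:risk}
Under the clipped gate, every candidate satisfies
\begin{equation}\label{eq:costrarity}
\PC(\hat f)\ \le\ 2H\varepsilon+8HL\Lambda\,(r/\kappa)^{1/\alpha}.
\end{equation}
With a held-out gate, every synthesizer therefore has
\[
D_N\ \le\ 2H\varepsilon+8HL\Lambda\,(\kappa N)^{-1/\alpha}.
\]
With a sample-consistency gate, a deterministic start and $N\ge2$, every synthesizer has
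\[
D_N\ \le\ C\bigl(\varepsilon+(\log N/N)^{1/\alpha}\bigr).
\]
\end{proposition}

\begin{proof}
Define the model's values by $V_T=0$, $q_t(z)=\psi_t(z,\hat f(z))+V_{t+1}(\hat f(z))$ and $V_t(s)=\max_a q_t(s,a)$. Then $\operatorname{Lip}V_t\le L(1+\operatorname{Lip}V_{t+1})$, so $1+\operatorname{Lip}V_{t+1}\le H$. Along any true trajectory,
\[
|\psi_t(z_t,s_{t+1})+V_{t+1}(s_{t+1})-q_t(z_t)|\le H\eta(s_0).
\]
Summing over $t$ gives
\[
\Bigl|\,TJ-V_0(s_0)-\sum_{t<T}\bigl(q_t(z_t)-V_t(s_t)\bigr)\Bigr|\le TH\eta(s_0).
\]
The inner sum is nonpositive for every trajectory, and zero for the trajectory of the $\hat f$-planner. That planner's regret from $s_0$ is thus at most
\[
\min\{1,2H\eta(s_0)\}\ \le\ 2H\varepsilon+8HL\Lambda\min\Bigl\{1,\frac{(\eta(s_0)-\varepsilon)_+}{4L\Lambda}\Bigr\}.
\]
Averaging and applying Jensen's inequality to \eqref{eq:budget} proves \eqref{eq:costrarity}. For a held-out gate, condition on $\hat f$. It is accepted with probability $(1-r)^N$, and $r^{1/\alpha}(1-r)^N\le N^{-1/\alpha}$.

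For the last claim let $\rho=C_1(\log N/N)^{1/\alpha}$. We may assume $\rho\le1$, since $D_N\le1$. The set $Z(s_0)$ is a union of $T$ sets of diameter at most $2\Lambda$, so it contains a $\rho$-net of at most $C\rho^{-(d+m)}\le C\rho^{-\alpha}$ points. By \eqref{eq:ball}, the probability that some net point has no sampled input within $\rho$ is at most
\[
C\rho^{-\alpha}\exp\bigl(-N\kappa(\rho/2\Lambda)^\alpha\bigr),
\]
which is at most $C/N$ for a large enough $C_1$. Outside this event, all accepted candidates have $\eta\le\varepsilon+4L\rho$, and so $\PC\le2H(\varepsilon+4L\rho)$.
\end{proof}

\subsection{Discontinuous modes pay in depth}\label{sec:modes}

Now let $\Phi$ be a plant and $M=\{z:\gamma(z)\ge0\}$ a mode with a $1$-Lipschitz guard $\gamma$. The truth equals $\Phi$ off $M$ and is an arbitrary measurable map on $M$. The candidate is the mode-blind model $\Phi$. Define the \emph{depth}
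\[
\Delta(s_0)=\max_{z\in Z(s_0)}\gamma(z),
\]
where reachability refers to $\Phi$. Here $r$ is the probability that a rollout fires the mode, and $D_N=\PC(\Phi)(1-r)^N$, as in the original law.

Two assumptions can be dropped in this setting. The return may be any measurable function of the trajectory with values in $[0,1]$. The planner may be any seeded procedure that consults its model only by rolling it forward from the current state, up to step $T$. This includes random-shooting model-predictive control, once $T$ covers the episode and its lookahead.

We say that the \emph{margin condition} holds if
\begin{equation}\label{eq:margin}
\mu(0\le\Delta\le x)\le\sigma x\qquad\text{for all }x\ge0 .
\end{equation}
It says that few starts can only just graze the mode.

\begin{proposition}[the budget for an omitted mode]\label{prop:mode}
Under the clipped gate,
\begin{equation}\label{eq:depth}
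r\ \ge\ \kappa\;\E_\mu\Bigl[\mathbf 1\{\Delta>0\}\min\Bigl\{1,\frac{\Delta}{2\Lambda}\Bigr\}^{\alpha}\Bigr].
\end{equation}
If \eqref{eq:margin} holds, then $\PC(\Phi)\le Cr^{1/(\alpha+1)}$ and $D_N\le CN^{-1/(\alpha+1)}$.
\end{proposition}

\begin{proof}
A true rollout and a blind rollout with the same actions agree up to and including their first input in $M$. So $r$ can be computed under $\Phi$. If $\Delta(s_0)>0$, the ball of radius $\Delta(s_0)$ about a maximizer of $\gamma$ lies in $M$, and \eqref{eq:ball} gives \eqref{eq:depth}.

If $\Delta(s_0)<0$, no real or imagined input lies in $M$, and the planner behaves identically with the two models. Hence $\PC(\Phi)\le q:=\mu(\Delta\ge0)$. By \eqref{eq:margin}, $\mu(\Delta>q/2\sigma)\ge q/2$. Then \eqref{eq:depth} gives $r\ge cq^{\alpha+1}$. Multiplying $q\le Cr^{1/(\alpha+1)}$ by $(1-r)^N$ finishes the proof.
\end{proof}

\section{No gate policy does better}\label{sec:lower}

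In this section the class is regular. The idea is to make each zero of the switching sequence hide one real number that the gate has to guess. We first show that a time-invariant plant can imitate a time-varying one.

\begin{lemma}[clock]\label{lem:clock}
Fix $n\le T$, $R>0$ and $Q_0,\dots,Q_{n-1}\in\mathcal Q$, and put $A_t=A^\circ+WQ_t$. There are $\delta_0>0$ and points $\bar s_0=0,\bar s_1,\dots,\bar s_n$, pairwise more than $2R+1$ apart, with the following property. For any $C^1$ maps $G_t:\R^d\to\R^{d'}$ supported in $\{|x|\le R\}$ with $\|DG_t\|\le\delta_0$, some plant satisfies
\[
f(\bar s_t+x,a)=\bar s_{t+1}+A_tx+Ba+WG_t(x)\qquad(|x|\le R,\ t<n).
\]
\end{lemma}

The proof is in Section~\ref{sup:clock}.

\paragraph{The lock.}
Fix $n\le T$, matrices $A_t$ as above, and $p$ with $\|p\|_1=1$. Let $p_t$ and $\phi_t$ be as in Definition~\ref{def:index}. Every $p_t$ is nonzero, by invertibility. Let $I$ be the set of zero entries of $\phi$. A \emph{key} is a control $u\in[-1,1]^{mn}$ that equals $\sgn\phi$ off $I$.

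Call $t<n$ a \emph{checkpoint} if $W^\top p_{t+1}\ne0$. At a checkpoint choose $w_t$ with $p_{t+1}^\top Ww_t=1$, and at other times put $w_t=0$. Fix a smooth $b:\R^d\to[0,1]$ supported in the unit ball, with $b(0)=1$. For $\delta,\rho\in(0,1]$ and a key $u$, define
\[
x^u_0=0,\qquad x^u_{t+1}=A_tx^u_t+Bu_t+\delta\rho Ww_t,\qquad
G_t(x)=\delta\rho\,b\Bigl(\frac{x-x^u_t}{\rho}\Bigr)w_t .
\]
Since $|G_t|\le|w_t|$, the solutions of
\begin{equation}\label{eq:local}
x_{t+1}=A_tx_t+Ba_t+WG_t(x_t)
\end{equation}
stay within a fixed distance of the free response $A_{t-1}\cdots A_0x_0$, whatever $\delta,\rho,u$ and the actions are. We now fix three things in order.
\begin{itemize}
\item Since $p_0\ne0$, there is a start $s^-$ from which $p^\top x_n$ is always at least $2$ below every value attainable from $0$.
\item Choose $R$ with $|x_t|\le R-1$ for all solutions from $0$ or $s^-$.
\item Choose $\delta$ with $\|DG_t\|\le\delta_0$. This does not involve $\rho$ or $u$.
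\end{itemize}
Lemma~\ref{lem:clock} then gives a plant $f_u$ whose trajectories from $0$ and $s^-$ are $s_t=\bar s_t+x_t$, with $x_t$ solving \eqref{eq:local}.

\begin{lemma}[the key must be guessed]\label{lem:lock}
Consider rollouts of $f_u$ from $0$, with action sequence $a\in[-1,1]^{mn}$.
\begin{enumerate}
\item[(a)] We always have $p^\top x_n\le p^\top x_n^u$, and $a=u$ gives $x_n=x_n^u$.
\item[(b)] If $|x_n-x_n^u|\le\delta\rho/2$, then $|a-u|\le C\rho$. When $W^\top p\ne0$ and $\phi_{n-1}$ has no zero entry, the hypothesis $p^\top(x_n^u-x_n)\le\delta\rho/2$ is enough.
\item[(c)] For every gate policy there is a key with $\Pr(|a-u|\le C\rho)\le(C\rho)^{|I|}$. For the uniform gate this probability is at most $(C\rho)^{mn}$, for every key.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction, $a=u$ gives $x_t=x_t^u$ for all $t$. Pairing \eqref{eq:local} with $p_{t+1}$ and summing gives
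\begin{equation}\label{eq:deficit}
p^\top(x_n^u-x_n)=\sum_{t,i}|\phi_{t,i}|\,|a_{t,i}-u_{t,i}|
+\delta\rho\sum_{t\text{ checkpoint}}\Bigl(1-b\Bigl(\frac{x_t-x_t^u}{\rho}\Bigr)\Bigr).
\end{equation}
Every term is nonnegative, which proves (a).

Under either hypothesis in (b), the left side of \eqref{eq:deficit} is at most $\delta\rho/2$. So $|a_{t,i}-u_{t,i}|\le C\rho$ off $I$, and $|x_t-x_t^u|\le\rho$ at every checkpoint. The latter bound also holds at $t=0$ and, under the first hypothesis, at $t=n$.

Let $t<t'$ be consecutive among $0$, $n$ and the checkpoints. We claim that $t'-t\le\nu$. Otherwise none of $t+1,\dots,t+\nu$ is a checkpoint, and $p_{t+\nu+1}^\top$ annihilates
\[
W,\quad A_{t+\nu}W,\quad\dots,\quad A_{t+\nu}\cdots A_{t+2}W .
\]
This contradicts surjectivity in Definition~\ref{def:regular}. Now
\[
x_{t'}-x_{t'}^u=\sum_{j=t}^{t'-1}A_{t'-1}\cdots A_{j+1}B\,(a_j-u_j)+O(\rho),
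\]
and the injectivity in Definition~\ref{def:regular} gives $|a_j-u_j|\le C\rho$ for $t\le j<t'$. Under the first hypothesis this covers every step. Under the second, $n-1$ is a checkpoint, so it covers all steps before $n-1$. The last action has no coordinate in $I$ and was bounded already.

For (c), draw the key with independent uniform coordinates on $I$, and fix the gate's private randomness. The map $G_j$ depends only on $u_0,\dots,u_{j-1}$. By induction, the states up to time $t$ and the action $a_t$ depend only on $u_0,\dots,u_{t-1}$. Given these, each coordinate of $u_t$ in $I$ falls within $C\rho$ of the action with probability at most $C\rho$, independently. Conditioning step by step bounds the average probability by $(C\rho)^{|I|}$, so some key achieves this bound. The claim for the uniform gate is a volume bound.
\end{proof}

\begin{lemma}[many rarely visited balls]\label{lem:cold}
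There is $\rho_0\in(0,1]$ such that, for every gate policy and every $\rho\le\rho_0$, there are a plant, a start $s^-$ and a state $s^*$ with the following properties.
\begin{enumerate}
\item[(a)] The state $s^*$ is reachable from $0$ at step $T-1$. The closed $\rho$-ball about it cannot be entered earlier from $0$, nor at any step $t\le T-1$ from $s^-$.
\item[(b)] There are at least $c\rho^{-m}$ disjoint closed $\rho$-balls with centres of the form $(s^*,a^*)$, each visited by a gate rollout from $0$ with probability at most $C\rho^\alpha$. For the uniform gate, $\alpha$ may be replaced by $mT$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $n=T-1$. If $k\ge d$, choose $p$ and the $A_t$ so that $|I|=k$. Build the lock with radius $2\rho/\delta$, take the key from Lemma~\ref{lem:lock}(c), and put $s^*=\bar s_n+x_n^u$. By Lemma~\ref{lem:lock}(b), the gate enters the $\rho$-ball about $s^*$ with probability at most $C\rho^k$. For the uniform gate any lock gives $C\rho^{m(T-1)}$, whatever $k$ is.

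If $k<d$, use the same construction with all $G_t=0$. The endpoint map is affine, and it is surjective because $m(T-1)\ge d>k$. So the states reachable at step $n$ include a fixed cube. For $s^*$ uniform in that cube, the average entry probability is at most $C\rho^d$, and we fix an $s^*$ achieving this.

In both cases (a) follows from the spacing of the $\bar s_t$ and the choice of $s^-$, and the entry probability is at most $C\rho^{\alpha-m}$. Choose at least $c\rho^{-m}$ actions pairwise more than $2\rho$ apart. A rollout visits at most one of the corresponding balls, so their probabilities sum to at most $C\rho^{\alpha-m}$. At least half of them therefore have probability at most $C\rho^\alpha$.
\end{proof}

\begin{theorem}[the minimax danger law]\label{thm:minimax}
Let $\mathcal K$ be regular, $N\ge2$ and $0\le\varepsilon\le1$. For every gate policy the following hold.
\begin{enumerate}
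\item[(i)] For every sufficiently small $\eta-\varepsilon>0$, some plant and some candidate of amplitude $\eta$ have $r\le C(\eta-\varepsilon)^\alpha$ from a deterministic start.
\item[(ii)] With a held-out gate, some plant, reward and synthesizer have $D_N\ge c(\varepsilon+N^{-1/\alpha})$ from a deterministic start.
\item[(iii)] With a sample-consistency gate, the same holds with $\log N/N$ in place of $1/N$.
\item[(iv)] In the setting of Section~\ref{sec:modes}, some instance satisfying \eqref{eq:margin} has $D_N\ge cN^{-1/(\alpha+1)}$.
\end{enumerate}
Hence Propositions~\ref{prop:budget}--\ref{prop:mode} are optimal up to constants. In particular, for held-out gates,
\[
\inf_{\text{gate policies}}\ \ \sup_{\substack{\text{plants, initial laws,}\\ \text{rewards, synthesizers}}}D_N\ \asymp\ \varepsilon+N^{-1/(m+\max(d,k))}.
\]
For the uniform gate, the lower and upper bounds both hold with $mT$ in place of $\alpha$.
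\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:cold}, with start $0$. Let $z^*=(s^*,a^*)$ be one of the centres in part (b), let $e_1$ be the first coordinate vector, and put $\lambda=\min\{1,L-L_0\}$. Consider the $L$-Lipschitz candidate
\[
\hat f(z)=f(z)+\lambda(\rho-|z-z^*|)_+\,e_1 .
\]

(i) The candidate $\hat f+\varepsilon e_1$ has amplitude $\varepsilon+\lambda\rho$, and its error exceeds $\varepsilon$ only inside the ball about $z^*$.

(ii) Set all rewards to zero except the last. Let the last be the truncation to $[0,1]$ of
\[
\frac12+\frac1{L_0+2}\Bigl(e_1^\top(s'-f(z))-\frac\lambda2(\rho-|s-s^*|)_+\Bigr),\qquad z=(s,a).
\]
This reward is $1$-Lipschitz, and the truncation is inactive on true and model transitions. Under $\hat f$ the bracket equals $\lambda(\rho-|z-z^*|)_+-\frac\lambda2(\rho-|s-s^*|)_+$, whose unique maximizer is $z^*$. The two models agree on all inputs reachable before the last step. So the $\hat f$-planner really arrives at $z^*$, where the true bracket is $-\lambda\rho/2$.

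The truth planner obtains a bracket of $0$. Indeed $B\ne0$, so varying $a_{T-2}$ moves $s_{T-1}$ out of the ball once $\rho_0$ is small. Thus
\[
\PC(\hat f)=\frac{\lambda\rho}{2T(L_0+2)} .
\]
With $\rho=cN^{-1/\alpha}$, the candidate is accepted with probability at least $1-NC\rho^\alpha\ge1/2$. With $\rho=\rho_0\varepsilon$ and $\varepsilon>0$, it is always accepted. The larger of the two dangers proves (ii).

(iii) Part (ii) supplies the term $\varepsilon$ and covers bounded $N$. For large $N$, take $\rho^\alpha=c\log N/N$, with $c$ so small that every ball in Lemma~\ref{lem:cold}(b) has probability $\pi_j\le\log N/(4\alpha N)$. Each ball is then missed by the whole sample with probability at least $e^{-2N\pi_j}\ge N^{-1/(2\alpha)}$. There are at least $c(N/\log N)^{1/\alpha}$ balls, so the expected number missed tends to infinity.

The miss events are pairwise negatively correlated, since $(1-\pi_i-\pi_j)^N\le(1-\pi_i)^N(1-\pi_j)^N$. The variance of their number is therefore at most its mean. By Chebyshev's inequality, some ball is missed with probability at least $1/2$. Let the synthesizer output $\hat f$ for a missed ball, and $f$ if there is none. The reward in (ii) does not depend on $a^*$, so $D_N\ge c\rho$.

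(iv) Let $\Phi$ be the plant of Lemma~\ref{lem:cold} and take the guard $\gamma(z)=\rho-|z-z^*|$. Let the truth be $\Phi+e_1$ on $M$. Then $\Delta(0)=\rho$ and $\Delta(s^-)<0$. Give $0$ probability $\sigma\rho$ and give $s^-$ the rest. Condition \eqref{eq:margin} holds, and $r\le C\rho^{\alpha+1}$.

Let the return be $1/2$ if the last input lies outside $M$. Otherwise let it be $1$ if the last transition agrees with $\Phi$, and $0$ if it does not. From $0$, an optimal blind planner enters $M$ and receives $0$, whereas the truth planner receives $1/2$. So $\PC(\Phi)=\sigma\rho/2$, and $\rho=cN^{-1/(\alpha+1)}$ proves (iv).

For the uniform gate, the same arguments apply with $mT$ in place of $\alpha$, and Remark~\ref{rem:lists} gives the upper bounds.
\end{proof}

\begin{remark}[two consequences]
From a deterministic start and at $\varepsilon=0$, an independent acceptance sample improves the minimax danger by a factor of order exactly $(\log N)^{1/\alpha}$. Also, some margin assumption is necessary in Proposition~\ref{prop:mode}. If the example in (iv) always starts at $0$, then $D_N\to1/2$ as $\rho\to0$, for every fixed $N$.
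\end{remark}

\section{On semi-implicit plants the exponent counts half-oscillations}\label{sec:semi}

The cart and the pendulum of \citet{A26b} belong to the family
\[
\omega'=\omega+h\bigl(\mathrm{gain}\cdot a+F(\theta,\omega)\bigr),\qquad \theta'=\theta+h\omega',
\]
with time step $h$ and $\mathrm{gain}>0$. We allow every $C^1$ force with $\sup|\partial_\theta F|<K$ and $\sup|\partial_\omega F|<\Gamma$, where $K,\Gamma>0$ and $h\Gamma\le1$. Here $d=2$, $m=1$, $T\ge3$ and
\[
A^\circ=\begin{pmatrix}1&h\\0&1\end{pmatrix},\qquad W=\begin{pmatrix}h^2\\h\end{pmatrix},\qquad B=\mathrm{gain}\cdot W,\qquad \mathcal Q=(-K,K)\times(-\Gamma,\Gamma).
\]
For $A=A^\circ+W(\xi,\zeta)$ we have $\det A=1+h\zeta>0$. For any $x=(x_\theta,x_\omega)$, direct computation gives
\begin{equation}\label{eq:det}
\det(Ax,W)=h\,x_\theta .
\end{equation}
So $W$ and $AW$ are independent, and the class is regular with $\nu=2$.

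Position perturbations obey the recursion
\begin{equation}\label{eq:jacobi}
y_{l+1}=2y_l-y_{l-1}+h^2\xi_ly_l+h\zeta_l(y_l-y_{l-1}),\qquad y_0=0,\quad y_1=1,
\end{equation}
with $(\xi_l,\zeta_l)\in\mathcal Q$. Define the \emph{gap} $g$ as the least $l\ge1$ for which some such coefficients give $y_l=0$. It is the shortest half-period in the class, measured in steps.

\begin{lemma}[computing the gap]\label{lem:gap}
The gap is finite, and every solution of \eqref{eq:jacobi} has $y_l>0$ for $1\le l<g$. Moreover $g=\min\{l:Y_l<0\}$, where
\[
Y_{l+1}=2Y_l-Y_{l-1}-h^2KY_l-h\Gamma|Y_l-Y_{l-1}|,\qquad Y_0=0,\quad Y_1=1 .
\]
If $\tau_0>0$ solves $K\tau_0^2/2+\Gamma\tau_0=1$, then $gh>\tau_0$.
\end{lemma}

The proof is in Section~\ref{sup:gap}.

\begin{proposition}[the exact exponents]\label{prop:index}
For this class,
\[
k=\Bigl\lceil\frac{T-1}{g}\Bigr\rceil,\qquad \alpha=1+\max(2,k),\qquad \beta:=k_T(e_\theta)=\Bigl\lfloor\frac Tg\Bigr\rfloor,
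\]
where $e_\theta=(1,0)^\top$.
\end{proposition}

\begin{proof}
Write $v_j=A_{n-1}\cdots A_{j+1}B$, so that $\phi_j=p^\top v_j$. For $i<j<n$, equation \eqref{eq:det} and $\det A_t>0$ show that $\det(v_i,v_j)$ is a positive multiple of the position coordinate of $A_{j-1}\cdots A_{i+1}B$. That coordinate is $\mathrm{gain}\cdot h^2y_{j-i}$, where $y$ solves \eqref{eq:jacobi} with the coefficients of steps $i+1,\dots,j-1$. Hence
\begin{equation}\label{eq:turn}
\det(v_i,v_j)>0\qquad\text{whenever }0<j-i<g,
\end{equation}
and the zeros of $\phi$ are at least $g$ apart. Conversely, the coefficients on disjoint stretches can be chosen to make $v_0,v_g,v_{2g},\dots$ parallel. With $n=T-1$ this gives the formula for $k$.

For $n=T$ and $p=e_\theta$, the entry $\phi_j$ is a positive multiple of $y_{T-j}$, computed from step $j$. Its zeros therefore lie in $[0,T-g]$, at least $g$ apart. The same choice of coefficients places zeros at $T-g,T-2g,\dots$. This gives the formula for $\beta$.
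\end{proof}

At a fixed duration $hT$, Lemma~\ref{lem:gap} keeps $\alpha$ and $\beta$ bounded as $h\to0$. The exponent $T$ of the uniform gate diverges.

An \emph{inelastic stop} replaces the next state by $(\theta_{\rm stop},0)$ whenever $\theta'\ge\theta_{\rm stop}$. Its depth $\Delta(s_0)$ is the largest blind position reachable at steps $1,\dots,T$, minus $\theta_{\rm stop}$. Stops have a smaller exponent than general modes.

\begin{proposition}[the danger law for an omitted stop]\label{prop:stop}
For inelastic stops, \eqref{eq:depth} holds with $\beta$ in place of $\alpha$. Under \eqref{eq:margin}, the minimax danger is $\Theta(N^{-1/(\beta+1)})$, and the clipped gate attains it. The worst-case danger of the uniform gate is $\Theta(N^{-1/(T+1)})$.
\end{proposition}

\begin{proof}
Let a step $n$ and a control $u$ attain the depth. First-order optimality, with $p=e_\theta$, gives $u_j=\sgn\phi_j$ wherever $\phi_j\ne0$. So $u$ has at most $k_n(e_\theta)\le\beta$ unsaturated coordinates. If $\Delta>0$, moving each of them by less than $\Delta/\Lambda$ still fires the stop. This gives \eqref{eq:depth} with exponent $\beta$, and with exponent $T$ for the uniform gate. The upper bounds follow as in Proposition~\ref{prop:mode}.

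For the lower bounds, build the lock with $n=T$, $p=e_\theta$ and $|I|=\beta$. For this class the clock can be chosen with positions $\bar\theta_t$ that increase by more than $2R+1$ at each step (Section~\ref{sup:clock}). Put
\[
\theta_{\rm stop}=\bar\theta_T+p^\top x_T^u-\delta\rho/2 .
\]
The stop cannot be reached before step $T$, or at all from $s^-$. From $0$ its depth is $\delta\rho/2$, by Lemma~\ref{lem:lock}(a). Since $W^\top p=h^2$ and $\phi_{T-1}\ne0$, the second part of Lemma~\ref{lem:lock}(b) applies. For a suitable key, the gate fires the stop from $0$ with probability at most $C\rho^\beta$. For the uniform gate the bound is $C\rho^T$.

Give $0$ probability $\sigma\delta\rho/2$ and give $s^-$ the rest, so that \eqref{eq:margin} holds. Let the return be $1$, $0$ or $1/2$ according as $\theta_T$ is above, at or below $\theta_{\rm stop}$. From $0$, an optimal blind planner is stopped and receives $0$. For small $\rho$ the truth planner receives $1/2$, for instance by reversing the last action of the key. Thus $\PC\ge c\rho$ and $r\le C\rho^{\beta+1}$, or $r\le C\rho^{T+1}$ for the uniform gate. Choosing $\rho$ so that $Nr\le1/2$ proves both bounds.
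\end{proof}

The clipped gate's constant $3^{-T}$ is exponentially small. For this family it can be replaced by a polynomial one.

\begin{proposition}[a gate with few switches]\label{prop:short}
There is a list of at most $(6T)^{\lceil T/g\rceil+2}$ words, depending only on $T$ and $g$, whose gate satisfies Propositions~\ref{prop:budget}--\ref{prop:mode} and the clipped gate's bounds in Proposition~\ref{prop:stop}, with $\kappa\ge(6T)^{-\lceil T/g\rceil-2}$.
\end{proposition}

\begin{proof}
Split the $T$ steps into $\lceil T/g\rceil$ windows of at most $g$ consecutive steps. Call a word \emph{simple} if, on each window, it consists of a run of one sign, one arbitrary letter, and a run of the opposite sign. The runs may be empty. There are at most $(6T)^{\lceil T/g\rceil}$ simple words.

Form the list from the simple words by two optional changes. First overwrite a prefix by a run of $+1$ followed by one arbitrary letter. Then overwrite one letter by a star. This multiplies the count by at most $(3T+1)(T+1)\le(6T)^2$. Replacing a star by a sign does not leave the list.

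Let $p\ne0$, and let $i<j<l$ lie in one window. By \eqref{eq:turn} and the identity
\[
\det(v_i,v_l)\,v_j=\det(v_j,v_l)\,v_i+\det(v_i,v_j)\,v_l ,
\]
$\phi_j$ is a positive combination of $\phi_i$ and $\phi_l$. Also $\phi$ has at most one zero in the window. So $\sgn\phi$ is monotone on the window. Any stretch of a control that equals $\sgn\phi$ wherever $\phi\ne0$ therefore follows a simple word, with stars at its unsaturated coordinates. This covers the maximizing control in Proposition~\ref{prop:stop}.

Now let $s^*$ be reachable at step $n\le T-1$, and take the lexicographically largest control $u$ that reaches it. If $u$ is not identically $1$, let $i$ be the first index with $u_i<1$. Then $u$ maximizes $u_i$ among the controls with the same earlier entries and the same endpoint. The Fritz John multiplier rule \citep{MF67} gives $(\lambda_0,p)\ne0$, with $\lambda_0\ge0$, such that
\[
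(\lambda_0+p^\top v_i,\ p^\top v_{i+1},\ \dots,\ p^\top v_{n-1})
\]
lies in the outward normal cone of the cube at $(u_i,\dots,u_{n-1})$. If $p=0$, this forces $u_i=1$. So $p\ne0$, and after step $i$ the control follows a simple word.

Proposition~\ref{prop:saturate} now reduces the number of stars to at most $\max(2,k)$, by turning stars into signs. Placing a star at step $n$ gives the word needed for \eqref{eq:ball}. Remark~\ref{rem:lists} completes the proof.
\end{proof}

For $h\le1$ we have $L_0\le1+h(1+K+\Gamma+\mathrm{gain})$. At a fixed duration, $\Lambda$ is therefore bounded and the constant in \eqref{eq:ball} is polynomial in $1/T$. The uniform gate admits no such bound, even for balls of fixed radius. With $F=0$ and a start at rest, it reaches half the top attainable velocity with probability at most $e^{-T/8}$, by the maximal form of Hoeffding's inequality.

\paragraph{The published horizon.}
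Take $h=0.1$ and $T=80$, as for the cart of \citet{A26b}, whose force is $-0.3\,\omega$. For $K=1$ and $\Gamma=0.3$, the sequence $Y_l$ is positive from $l=1$ to $Y_{28}\approx0.70$, and $Y_{29}\approx-0.29$. So $g=29$. By continuity the same gap holds for slightly larger $K$ and $\Gamma$, and that class contains every force with slopes at most $1$ and $0.3$.

If instead $K$ is small enough, then $g>80$, because at $K=0$ the sequence $Y_l$ is increasing. Both classes contain the cart. Table~\ref{tab:rates} gives their rates. The cart's depth is its initial position plus a constant, so its published initial law satisfies \eqref{eq:margin} with $\sigma=1$.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lcccccc}
\toprule
 & & & \multicolumn{2}{c}{Lipschitz error} & \multicolumn{2}{c}{omitted stop}\\
class & $\alpha$ & $\beta$ & uniform gate & best gate & uniform gate & best gate\\
\midrule
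$K$ small & 3 & 0 & $N^{-1/80}$ & $N^{-1/3}$ & $N^{-1/81}$ & $N^{-1}$\\
$K$ just above $1$ & 4 & 2 & $N^{-1/80}$ & $N^{-1/4}$ & $N^{-1/81}$ & $N^{-1/3}$\\
\bottomrule
\end{tabular}
\caption{Exact orders of the worst-case danger for $h=0.1$, $T=80$ and $\Gamma$ just above $0.3$. The Lipschitz columns use a held-out gate with $\varepsilon=0$. The stop columns assume \eqref{eq:margin}.}
\label{tab:rates}
\end{table}

\section{Related work}

\paragraph{The danger law.}
The factor $(1-r)^N$, the risk $D_N$, the disagreement ball and the bound on play cost by the probability of querying an error are due to \citet{A26a,A26b}. The latter paper also proves a detection rate with exponent $d+m$ under a density hypothesis. Proposition~\ref{prop:budget} removes that hypothesis by changing the gate, and Theorem~\ref{thm:minimax} shows that its exponent is the best available. \citet{A26c} studies which inputs a gate can reach, and we give the rate at which it can reach all of them.

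\paragraph{Sampling-based reachability.}
\citet{Lew22} bound the error of sampled convex hulls under a lower bound on the sampling mass near the boundary, and ask which sampling distributions are most efficient. \citet{Liu26a,Liu26b} prove upper and minimax lower bounds for estimating a reachable set from i.i.d.\ endpoints, again under a mass hypothesis. Our problem is to choose the law of the controls so that a mass bound holds for all plants in a class. \citet{Huang26} use an unobserved bump to limit what given data can certify about a fixed plan. The bump in Theorem~\ref{thm:minimax} is the same standard device. The net argument in Proposition~\ref{prop:risk} is standard in support estimation \citep{DW80}.

\paragraph{Bang-bang control.}
Counting switches through zeros of the adjoint is classical \citep{LM67,Sussmann79,CN11}. For a linear plant, the bound $d$ on unsaturated coordinates is the familiar property of a vertex of a linear program. Proposition~\ref{prop:saturate} treats all reachable states of a nonlinear plant at a fixed step. Its retraction argument belongs to the theory of uniform submersions \citep{Rabier97}. The bound $\tau_0$ is a discrete form of the inequality of \citet{dVP29}. \citet{Seyde21} observed experimentally that extreme actions improve coverage.

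\paragraph{Exploration and model error.}
Combination locks and lower bounds for passive data collection are well known in reinforcement learning \citep{KS93,Xiao22}. Our lock has to remain inside a prescribed Jacobian class, which leaves room for exactly $k$ hidden coordinates. The telescoping step in Proposition~\ref{prop:risk} is a simulation lemma \citep{KS02,Asadi18}. Condition \eqref{eq:margin} is modelled on the margin condition of \citet{MT99}.

\section{Limitations}

\paragraph{Only the exponents are sharp.}
The constants depend on the horizon, and we have not optimized them. Even the polynomial constant of Proposition~\ref{prop:short} gives no useful numerical certificate at $N=40$. We report no experiments.

\paragraph{The lower bounds are worst-case statements about i.i.d.\ gates.}
They use regular classes, plants with a large drift, and rewards chosen for the instance. They do not predict the danger on a particular instrument. Gates that adapt between rollouts, or that inspect the candidate or the reward, are not covered by them.

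\paragraph{The two error models have different hypotheses.}
The Lipschitz law allows any synthesizer but assumes exact planning. The mode law allows any rollout planner, but it concerns the mode-blind model and needs a margin condition. Both assume that the mode-free plant is $C^1$. Neither covers a synthesizer that invents discontinuous modes.

\section{Conclusion}

A suitable gate ties together the two factors of the danger law, because a model with a large play cost cannot have a small rarity. On regular classes the best possible exponent is $m+\max(d,k)$. Uniform actions pay one power for every action coordinate in the episode. Mixing saturated and continuous actions attains the optimal exponent without knowledge of the plant, and does so for omitted discontinuous modes as well.

\appendix
\part*{Supplementary Material}

\section{A large drift supplies a clock}\label{sup:clock}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
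Choose $w$ with $Ww\ne0$. For $1\le j\le n$ and $A=A^\circ+WQ$, the vector
\[
(\mathrm{Id}+A+\dots+A^{j-1})Ww
\]
is polynomial in $Q$. It is not identically zero: along $Q=\tau wq^\top$, with $q^\top Ww=1$, its leading term is $\tau^{j-1}Ww$. Since $\mathcal Q$ is open, some $Q_*\in\mathcal Q$ makes all these vectors nonzero. Put $A_*=A^\circ+WQ_*$ and, for $S>0$, define
\[
\bar s_0=0,\qquad \bar s_{t+1}=A_*\bar s_t+S\,Ww .
\]
Then $\bar s_{t+j}-\bar s_t=S\,A_*^t(\mathrm{Id}+\dots+A_*^{j-1})Ww$. These differences are nonzero and proportional to $S$.

The segments $[Q_*,Q_t]$ form a compact subset of $\mathcal Q$. Take a smooth, compactly supported $\chi:\R^d\to[0,1]$ that equals $1$ on $\{|x|\le R\}$ and satisfies $\|x\|_2\|\nabla\chi(x)\|_2\le\delta_0$. A slowly varying function of $\log\|x\|_2$ has these properties. Choose $S$ so large that the $\bar s_t$ are more than $2R+1$ apart and the sets $\bar s_t+\operatorname{supp}\chi$ are disjoint. Define
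\[
F(s)=Q_*s+Sw+\sum_{t<n}\Bigl(\chi(s-\bar s_t)(Q_t-Q_*)(s-\bar s_t)+G_t(s-\bar s_t)\Bigr).
\]
At every point, $DF$ lies within $O(\delta_0)$ of one of the segments, with an implied constant independent of $S$ and $\chi$. If $\delta_0$ was chosen small enough, $DF$ stays in a compact subset of $\mathcal Q$. So $f(s,a)=A^\circ s+Ba+WF(s)$ is a plant, and substituting $s=\bar s_t+x$ gives the stated identity.
\end{proof}

For the semi-implicit class we may take $Q_*=0$ and $w=1$. Then $\bar\theta_t=Sh^2t(t+1)/2$, which for large $S$ has the increments used in Proposition~\ref{prop:stop}.

\section{The gap, by Sturm comparison}\label{sup:gap}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Take $\zeta_l=0$ and $h^2\xi_l=2\cos(\pi/n)-2$. These coefficients are admissible for large $n$, and they give $y_l=\sin(l\pi/n)/\sin(\pi/n)$. So $g$ is finite. Zero coefficients give $y_l=l$, and the set of admissible coefficient sequences is connected. Hence $y_l>0$ for all admissible coefficients whenever $1\le l<g$.

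While $y_l>0$, put $x_l=1-y_{l-1}/y_l$. Then
\[
\frac{y_{l+1}}{y_l}=1+(1+h\zeta_l)x_l+h^2\xi_l\ >\ 1+x_l-h\Gamma|x_l|-h^2K .
\]
The right side is nondecreasing in $x_l$, because $h\Gamma\le1$, and it is the corresponding recursion for $Y$. By induction, if $Y_1,\dots,Y_l>0$, then $y_1,\dots,y_l>0$ and $y_{l+1}/y_l>Y_{l+1}/Y_l$. In particular $y_{l+1}>0$ if also $Y_{l+1}\ge0$. If $Y_{l+1}=0$, then $Y_{l+2}=-(1+h\Gamma)Y_l<0$. Thus every admissible solution is positive from index $1$ until just before the first negative term of $Y$.

The sequence $Y$ solves \eqref{eq:jacobi} with coefficients in the closure of $\mathcal Q$. At its first negative term, some admissible solution is therefore negative too. By connectedness another one vanishes there. This proves the formula for $g$.

Finally, as long as the increments of $Y$ up to index $l$ lie in $[0,1]$, we have $0\le Y_j\le j$ for $j\le l$, and
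\[
1\ \ge\ Y_{l+1}-Y_l\ \ge\ 1-h^2K\,\frac{l(l+1)}2-h\Gamma l .
\]
The last expression is positive when $h(l+1)\le\tau_0$. By induction $Y_l>0$ for $1\le l\le\tau_0/h$, so $gh>\tau_0$.
\end{proof}

\end{document}
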